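# When Is a Source Decoder an Optimal Distribution Matcher?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decoder of a Tunstall source code can be used as a fixed-to-variable length distribution matcher, but it need not minimize the informational divergence per output bit. For non-uniform binary memoryless targets $(q_0,q_1)$ with $q_0>q_1$, it is compared with the best prefix-free matcher of the same input length $m$. Ties in Tunstall coding are broken in favor of longer words. It is shown that the decoder is optimal for infinitely many $m$ only if $\log q_1/\log q_0$ is a fraction $r/s$, in lowest terms, with $r-s\le 70$. Conversely, for all but finitely many of these fractions, it is optimal for all large $m$. For every target, the loss of the decoder is $o(m^{-3/2})$, and no smaller order holds for all targets. Averaged over a compact range of non-uniform targets, the loss is asymptotic to an explicit constant times $m^{-2}$.

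## I. Introduction

A distribution matcher invertibly turns uniform bits into symbols that imitate a target distribution. A source decoder does nearly the same job, and reversed source codes have often been used as matchers; see the survey in [2, Sec. I-B]. Amjad and Böcherer [1] studied binary prefix-free *fixed-to-variable length* (f2v) matchers. They showed that Tunstall coding [3] minimizes the informational divergence (I-divergence), and that Tunstall coding for a reweighted target minimizes the I-divergence *per bit*. With one example of input length two, they showed that the source decoder can be sub-optimal for the second criterion.

The un-normalized problem is well understood. It is an instance of Varn coding [2], whose asymptotic cost is known [4], [5]. The redundancy of Tunstall codes is also known [6], [7]. These results determine the I-divergence per bit up to $o(1/m)$, and at that precision the decoder and the optimal matcher cannot be told apart. We ask for which targets the two coincide, and how much the decoder loses when they do not.

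### A. Trees and Targets

Logarithms are natural. The target $Q$ has $q_0>q_1>0$, and we write
$$a=-\ln q_0,\quad b=-\ln q_1,\quad H=q_0a+q_1b,\quad \rho=b/a.$$
The ratio $\rho\in(1,\infty)$ determines $Q$ and serves as our parameter. For example, $a(u)$ is the value of $a$ for the target with ratio $u$. Fractions are always in lowest terms.

A word $v$ with $i(v)$ zeros and $j(v)$ ones has *cost* $-\ln Q(v)=ai(v)+bj(v)$. For an input length $m\ge1$, let $N=2^m$ and $n=\ln N$. A *tree* $T$ is a binary tree with $N$ leaves. Its nodes are identified with words, and its set of branching nodes is $\mathcal B$. It is *complete* if every branching node has two children.

Let $U_T$ be uniform on the leaves and let $Q_T$ be the restriction of $Q$ to the leaves. Let $x_T$ and $y_T$ be the means of $i$ and $j$ under $U_T$. The I-divergence and the mean output length are
$$D_T=\mathbb D(U_T\Vert Q_T)=ax_T+by_T-n,\qquad L_T=x_T+y_T.\tag{1}$$

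### B. The Loss of the Source Decoder

For $u>1$, a *$u$-tree* is a complete tree whose branching nodes are $N-1$ words of smallest *weight* $i+uj$, with ties broken arbitrarily. For a complete tree, $\mathbb D(Q_T\Vert U_T)=n-H\sum_{v\in\mathcal B}Q(v)$. The optimal source codes are therefore exactly the $\rho$-trees, that is, the Tunstall trees for $Q$. We define
$$\Delta_m=\inf_T\frac{D_T}{L_T},\qquad \Gamma_m=\min_{\rho\text{-trees }T}\frac{D_T}{L_T}-\Delta_m,\tag{2}$$
where the infimum includes non-complete trees. We call $\Gamma_m$ the *loss*. It is zero exactly when some optimal source code has a decoder that is an optimal matcher.

Two constants appear in the results:
$$C=\ln\frac{H}{q_0q_1}-1,\qquad V=q_0q_1(b-a)^2.$$
The function $-\ln(1-x)/x$ is increasing and convex, and $H/(q_0q_1)=a/q_1+b/q_0$. Hence
$$\frac a{q_1}<2\ln2<\frac b{q_0},\qquad C\ge C_0:=\ln(4\ln 2)-1=0.019781\ldots\tag{3}$$

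### C. Outline

In Sec. II, we write the loss as a sum over the fractions in a short interval to the right of $\rho$. Sec. III collects estimates for large trees. In Sec. IV, we show that $\Gamma_m=0$ for infinitely many $m$ only if $\rho=r/s$ with $r-s\le70$, and that $70$ is best possible. In Sec. V, we show that $\Gamma_m=o(m^{-3/2})$, that this is sharp, and that $n^2\Gamma_m$ tends to $C^2V/2$ on average over $\rho$. Sec. VI gives examples.

Throughout, $K$ and $c$ are positive constants that do not depend on $m$ and may change from line to line.

## II. A Formula for the Loss

Splitting one leaf at a time shows that every complete tree satisfies
$$Nx_T=N-1+\sum_{v\in\mathcal B}i(v),\qquad Ny_T=N-1+\sum_{v\in\mathcal B}j(v).\tag{4}$$
In a non-complete tree, contracting the edge below a node with one child strictly decreases $x_T+uy_T$. So the minimizers of $x_T+uy_T$ are exactly the $u$-trees. This is the argument of [1, Prop. 1].

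The minimum $f_m(u)=\min_T(x_T+uy_T)$ is concave and piecewise linear in $u$. Its drop in slope
$$J_m(u)=f_m'(u-)-f_m'(u+)$$
is the largest difference of $y_T$ between two $u$-trees.

All $\rho$-trees have the same I-divergence $D_m$ and the same largest cost $\tau$ of a branching node. They differ only in which words of cost $\tau$ are branching. Let $T_0$ select those with the fewest ones, which are the longest ones. Then $T_0$ has the largest mean length $L_m$ among the $\rho$-trees, so $\Gamma_m=D_m/L_m-\Delta_m$.

The leaves of $T_0$ have costs in $[\tau,\tau+b]$, and their probabilities sum to one. Consequently,
$$n-b\le\tau\le n,\qquad 0\le D_m\le b^2/8,\qquad L_m\ge m.\tag{5}$$
The upper bound on $D_m$ is Hoeffding's lemma for the cost $Z$ of a uniform leaf: $-n=\ln\mathbb Ee^{-Z}\le-\mathbb EZ+b^2/8$. The bound on $L_m$ follows from Kraft's inequality. In particular, $\Delta_m\le b^2/(8m)$, so $\Delta_m<a$ for large $m$.

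**Proposition 1.** *Suppose that $\Delta_m<a$, and let*
$$\delta_m=\frac{(\rho-1)\Delta_m}{a-\Delta_m}.$$

*i. The optimal matchers are the $(\rho+\delta_m)$-trees, and*
$$\Gamma_m=\frac{a-\Delta_m}{L_m}\sum_{\rho<u<\rho+\delta_m}(\rho+\delta_m-u)\,J_m(u).\tag{6}$$

*ii. If $u>1$ and $J_m(u)>0$, then $u$ is a fraction with denominator less than $m$.*

*Proof. Part i.* Since $D_T/L_T\ge a-n/L_T$ and $\Delta_m<a$, the infimum in (2) can be restricted to finitely many trees and is attained. We use the reweighting of [1, Prop. 2]. For every tree,
$$D_T-\Delta_mL_T=(a-\Delta_m)\bigl[x_T+(\rho+\delta_m)y_T\bigr]-n.$$
The left-hand side is non-negative and vanishes exactly for optimal matchers. This identifies them and shows that $n=(a-\Delta_m)f_m(\rho+\delta_m)$. Since $y_{T_0}=f_m'(\rho+)$, taking $T=T_0$ gives
$$L_m\Gamma_m=(a-\Delta_m)\bigl[f_m(\rho)+\delta_mf_m'(\rho+)-f_m(\rho+\delta_m)\bigr].$$
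The bracket equals the sum in (6).

*Part ii.* By (4), $J_m(u)>0$ requires two words of cost $\tau(u)$, for the target with ratio $u$, that have different numbers $j,j'$ of ones. Then $u(j-j')$ is an integer, and $|j-j'|\le\tau(u)/b(u)<n/\ln2=m$. ∎

## III. Large Tunstall Trees

**Proposition 2.** *The following statements hold as $m\to\infty$, uniformly for $\rho$ in compact subsets of $(1,\infty)$.*

*i. The $\rho$-trees satisfy $L_T/n\to1/H$ and $y_T/n\to p(\rho):=q_1/H$. Moreover, $p'(\rho)=-q_0q_1a^3/H^3$.*

*ii. We have*
$$n\delta_m=\frac{(\rho-1)H}{a}D_m+o(1).\tag{7}$$

*iii. Let $j_0=q_1\tau/H$. The number of words of cost $\tau$ with $j$ ones is at most*
$$KNm^{-1/2}e^{-c(j-j_0)^2/m}.\tag{8}$$

*Proof. Part i.* Differentiating $e^{-a}+e^{-\rho a}=1$ gives $a'=-q_1a^2/H$. Hence $(1/a)'=p$. The formula for $p'$ follows from $q_1'=q_0a'$ and $dp/dq_1=a/H^2$.

By (1) and (5), the concave functions $f_m/n=(1+D_m/n)/a$ converge locally uniformly to the smooth function $1/a$. Their one-sided derivatives lie between difference quotients, so they converge locally uniformly to $p$. For a $\rho$-tree, $y_T$ lies between $f_m'(\rho+)$ and $f_m'(\rho-)$, and $L_T=f_m(\rho)-(\rho-1)y_T$. Both limits follow.

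*Part ii.* By (5), $\delta_m=O(1/m)$. An optimal matcher $T^*$ satisfies $D_m/L_{T^*}\le\Delta_m\le D_m/L_m$. Part i, applied at $\rho$ and at $\rho+\delta_m$, gives $n\Delta_m=HD_m+o(1)$.

*Part iii.* These words have a common length $\ell\in[\tau/b,\tau/a]$, and $j-q_1\ell=(H/a)(j-j_0)$. Their number is $e^\tau P$, where $P=\binom{\ell}{j}q_1^jq_0^{\ell-j}$ and $e^\tau\le N$.

Let $z=(j-q_1\ell)^2/\ell$. If $|j/\ell-q_1|\le q_1/2$, then Stirling's formula and Pinsker's inequality give $P\le K\ell^{-1/2}e^{-2z}$. Otherwise $z\ge c\ell$, and Hoeffding's inequality gives $P\le e^{-2z}\le K\ell^{-1/2}e^{-z}$. ∎

We also need the behavior of $D_m$. It is known in terms of the cost of optimal lopsided trees [4], [5]. We derive the form that we use by the renewal method of [6], [7].

For $\rho=r/s$, let $d=a/s$, $\lambda=e^d$, and
$$F(\phi)=C+1+\ln\frac{1-e^{-d}}{d}+d\phi-\frac{d\,e^{d\phi}}{e^d-1},\qquad 0\le\phi\le1.$$
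This function is strictly concave, and $F(0)=F(1)$. With $h=d/2$, its minimum and maximum are
$$D_-=C+\ln\frac{\sinh h}{h}+1-h\coth h,\qquad D_+=C+2\ln\frac{\sinh h}{h}.$$
Since $\sinh h\ge h$ and $h\coth h\le1+h^2/3$,
$$D_-\ge C_0-d^2/12.\tag{9}$$
Note also that $\lambda^r=\lambda^{r-s}+1$. Thus $\lambda$ is an algebraic unit, and no power $\lambda^k$ with integer $k\neq0$ is rational.

**Proposition 3.** *If $\rho$ is irrational, then $D_m\to C$. If $\rho$ is rational, then $D_m=F(\phi_m)+o(1)$ for a sequence $(\phi_m)$ that is equidistributed in $[0,1]$.*

*Proof.* Let $A(t)$ be the number of words of cost at most $t$. By (4),
$$D_m=a+b+\tau-n-\frac1N\int_0^\tau A(t)\,dt+o(1).\tag{10}$$

Placing mass $Q(v)$ at the cost of each word $v$ gives the renewal measure of a random walk with steps $a,b$ and mean step $H$. For irrational $\rho$, the key renewal theorem yields $A(t)\sim e^t/H$. Thus $\tau-n\to\ln H$, and the integral in (10) is asymptotic to $N$. This gives $D_m\to C$.

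For $\rho=r/s$, call $si+rj$ the *level* of a word, so that cost is $d$ times level. The numbers $A_l=A(ld)$ have the generating function $1/[(1-z)(1-z^s-z^r)]$. Its only pole of least modulus is the simple pole $1/\lambda$. Therefore
$$A_l=\gamma\lambda^l\bigl(1+O(e^{-cl})\bigr),\qquad\gamma=\frac{\lambda}{(\lambda-1)(sq_0+rq_1)}.\tag{11}$$
Let $k=\tau/d$, so that $A_{k-1}<N-1\le A_k$. Then $\phi=k+(\ln\gamma-n)/d$ lies within $o(1)$ of $[0,1]$. Substituting (11) in (10), with $sq_0+rq_1=H/d$, gives $D_m=F(\phi)+o(1)$.

Because $F(0)=F(1)$, we may replace $\phi$ by its fractional part $\phi_m$. This sequence is equidistributed, since $(\ln2)/d$ is irrational. ∎

## IV. Optimality of Source Decoders

By Prop. 1, for large $m$ we have $\Gamma_m=0$ if and only if no branching node of $T_0$ is heavier than a non-branching word under the weight $i+(\rho+\delta_m)j$. The shift $\delta_m$ has order $1/m$, while $j$ ranges over an interval whose length has order $m$. The outcome therefore depends on the constants.

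### A. Irrational Ratios

**Proposition 4.** *If $\rho$ is irrational, then $\Gamma_m>0$ for all large $m$. This applies whenever $q_0$ is rational.*

*Proof.* Let $\beta=(\rho-1)HC/(ab)$, which is positive by (3). Fix $0<\varepsilon<\min\{1,\beta/2\}$. There is an $R$ such that any $R$ consecutive multiples of $\rho$ meet every open interval of length $\varepsilon$ modulo one.

Let $t=\tau/a$. For large $m$, there are thus words with counts $(i,j)$ and $(i',j')$ such that
$$t<i+\rho j<t+\varepsilon,\qquad 0\le j<R,$$
$$t-\varepsilon<i'+\rho j'<t,\qquad t/\rho-R-2\le j'\le t/\rho-1.$$
The second word is branching in $T_0$ and the first is not. After the shift, the weight of the second minus the weight of the first is at least $\delta_m(j'-j)-2\varepsilon$. By (7) and Prop. 3, this tends to $\beta-2\varepsilon>0$. Hence $\Gamma_m>0$ for large $m$.

Finally, if $\rho=r/s$, then $q_0=\lambda^{-s}$ is irrational. ∎

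### B. Rational Ratios

We use the following form of Baker's theorem [8]. For fixed positive algebraic numbers $\alpha_1,\alpha_2,\alpha_3$, there is a $K$ such that, for all $M\ge2$ and all integers $|e_1|,|e_2|,|e_3|\le M$, the number $|\alpha_1^{e_1}\alpha_2^{e_2}\alpha_3^{e_3}-1|$ is either zero or at least $M^{-K}$.

**Proposition 5.** *Let $\rho=r/s$ and*
$$\kappa=\frac{a}{(r-s)q_1}.$$

*i. If $D_+<\kappa$, then $\Gamma_m=0$ for all large $m$.*

*ii. If $D_->\kappa$, then $\Gamma_m>0$ for all large $m$.*

*iii. In every case, the set $\{m:\Gamma_m=0\}$ has a natural density, equal to the Lebesgue measure of $\{\phi\in[0,1]:F(\phi)<\kappa\}$.*

*Proof.* We first locate the place where $T_0$ splits level $k=\tau/d$. This level has $N-1-A_{k-1}$ branching words and $A_k-N+1$ non-branching words.

The number $\gamma$ in (11) is algebraic. The equation $\gamma\lambda^l=2^m$ has at most one solution $(l,m)$, since two solutions would make a non-trivial power of $\lambda$ rational. By Baker's theorem and (11), both parts of level $k$ therefore contain at least $Nm^{-K}$ words for all large $m$.

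By (8), fewer words than this have $|j-j_0|>m^{2/3}$. Let $j^-$ be the largest value of $j$ in the branching part and $j^+$ the smallest in the other part. By the choice of $T_0$,
$$j_0-m^{2/3}\le j^-\le j^+\le j_0+m^{2/3}.$$

Next, we multiply the shifted weights by $s$ and subtract $k$. A word on level $l$ then has the value $l-k+s\delta_mj$. Put $\eta_m=s\delta_mn$. By (7),
$$\eta_m=(r-s)HD_m/a+o(1),$$
which is bounded. On level $l$, the possible values of $j$ are all members of one residue class modulo $s$ in $[0,l/r]$. Up to $o(1)$, it follows that

- the largest value below level $k$ is $-1+\eta_m/b$;
- the values at $j^-$ and $j^+$ on level $k$ are both $\eta_mq_1/H$;
- the smallest value above level $k$ is $1$.

Within level $k$, no branching word is heavier than a non-branching word, since $j^-\le j^+$. It remains to check whether the three listed values are in increasing order. Their consecutive differences are
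$$1+\frac{\eta_mq_1}{H}-\frac{\eta_m}{b}=1-\frac{(r-s)q_0}{b}D_m+o(1),$$
$$1-\frac{\eta_mq_1}{H}=1-\frac{D_m}{\kappa}+o(1).$$
By (3), the first difference is at least the second, up to $o(1)$.

Hence, for each $\varepsilon>0$ and all large $m$, we have $\Gamma_m=0$ if $D_m<\kappa-\varepsilon$, and $\Gamma_m>0$ if $D_m>\kappa+\varepsilon$. All three statements now follow from Prop. 3, because $F$ takes the value $\kappa$ at most twice. ∎

### C. Explicit Conditions

**Proposition 6.** *Let $\rho=r/s$.*

*i. If $r-s\ge71$, then $\Gamma_m>0$ for all large $m$.*

*ii. For all but finitely many fractions with $r-s\le70$, we have $\Gamma_m=0$ for all large $m$.*

*iii. If $(r-s)b^2<8a$, then $\Gamma_m=0$ for every $m\ge1$.*

*Proof. Part i.* We have $r\ge72$, so $1=e^{-sd}+e^{-rd}\le e^{-d}+e^{-72d}$. Since $e^{-0.05}+e^{-3.6}<0.98$, this forces $d<0.05$. By (9) and (3),
$$D_->0.01957>\frac{2\ln2}{71}>\kappa.$$
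Now apply Prop. 5.ii.

*Part ii.* Fix the value of $r-s\le70$ and let $s\to\infty$. Then $Q$ tends to the uniform distribution and $d\to0$. Therefore
$$D_+\to C_0<0.01979,\qquad\kappa\to\frac{2\ln2}{r-s}>0.01980.$$
Thus Prop. 5.i applies for all large $s$.

*Part iii.* By (5), $\Delta_m<a/((r-s)m)\le a$, so Prop. 1 applies. For $m=1$, all terms of (6) vanish by Prop. 1.ii. For $m\ge2$,
$$\delta_m<\frac{r-s}{s\,((r-s)m-1)}\le\frac1{s(m-1)}.$$
Every fraction other than $r/s$ with denominator less than $m$ is at distance at least $1/(s(m-1))$ from $r/s$. Again all terms of (6) vanish. ∎

Part iii rests on the stability of an optimal tree under small changes of the cost ratio. Horibe [9] studied this stability for Fibonacci trees.

## V. Size of the Loss

Fix a compact interval $I\subset(1,\infty)$, and let $\eta(\rho)=(\rho-1)HC/a$. Choose $K_0$ such that $\delta_m$ and $\eta/n$ are at most $K_0/m$ on $I$ for all large $m$. Let $\sigma_m$ be the smallest denominator of a fraction in the open interval $(\rho,\rho+K_0/m)$.

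### A. Individual Targets

**Proposition 7.** *For all large $m$, uniformly for $\rho\in I$,*
$$\Gamma_m\le\frac{K}{m^{3/2}\sigma_m}\,e^{-c\sigma_m^2/m}.\tag{12}$$
*Consequently,*

*i. $\Gamma_m=o(m^{-3/2})$ for every $\rho>1$;*

*ii. $\Gamma_m$ is exponentially small in $m$ for every rational $\rho>1$;*

*iii. $\Gamma_m=O(m^{-2}\ln m)$ for almost every $\rho>1$.*

*Proof.* Let $u=r/s$ lie in a fixed compact neighborhood of $I$ in $(1,\infty)$, and consider the target with ratio $u$. The values of $j$ among words of cost $\tau(u)$ lie in one residue class modulo $s$. Let $j_1$ be a member of this class nearest to $j_0$. Then $|j_1+ls-j_0|\ge|l|s/2$ for every integer $l$.

Any two $u$-trees select equally many of these words. By (4), $NJ_m(u)$ is therefore at most the sum of $|j-j_1|$ over all of them. By (8),
$$J_m(u)\le\frac{Ks}{\sqrt m}\sum_{l\ge1}l\,e^{-cl^2s^2/m}\le\frac{K\sqrt m}{s}\,e^{-cs^2/(2m)}.$$
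Here we used $\sum_{l\ge1}le^{-2\alpha l^2}\le e^{-\alpha}/\alpha$ for $\alpha>0$.

Fractions with denominators in $[z,2z)$ are at least $1/(4z^2)$ apart. An interval of length $K_0/m$ contains at most $1+4K_0z^2/m$ of them. This factor is absorbed by decreasing the constant in the exponential. Summing over $z=\sigma_m,2\sigma_m,4\sigma_m,\ldots$ gives
$$S_m(\rho):=\sum_{\rho<u<\rho+K_0/m}J_m(u)\le\frac{K\sqrt m}{\sigma_m}\,e^{-c\sigma_m^2/m}.\tag{13}$$
By (5) and (6), $\Gamma_m\le KS_m/m^2$, which proves (12).

*Part i.* The interval shrinks to $\rho$ and does not contain $\rho$, so $\sigma_m\to\infty$.

*Part ii.* If $\rho$ has denominator $s$, then $1/(s\sigma_m)\le K_0/m$.

*Part iii.* By the Borel–Cantelli lemma, for almost every $\rho$ there is a $c_\rho>0$ with $|\rho-r/s|\ge c_\rho/(s\ln(2s))^2$ for all fractions $r/s$. Hence $1/\sigma_m=O(m^{-1/2}\ln m)$. ∎

The order in Prop. 7.i cannot be improved.

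**Proposition 8.** *For every positive sequence $\varepsilon_m\to0$, there is a dense set of $\rho>1$ for which $\Gamma_m>\varepsilon_mm^{-3/2}$ infinitely often.*

*Proof.* Fix a fraction $u>1$ and consider the target with ratio $u$. Constants may depend on $u$. By (11) and the equidistribution of $\phi_m$, there are infinitely many $m$ for which between one third and two thirds of the words of cost $\tau$ are branching. We consider only large $m$ of this kind.

Sort these words by $j$. There are at least $cN$ of them, and by (8) at most $KN/\sqrt m$ share one value of $j$. Compare the $u$-tree that selects an initial segment of the list with the one that selects a final segment. Corresponding words are at least a third of the list apart, so their values of $j$ differ by at least $c\sqrt m$. By (4), $J_m(u)\ge c\sqrt m$.

From $1\le e^{-d}+e^{-2d}$ we get $d<0.482$, so $D_->0$ by (9). By (7) and Prop. 3, $\delta_m(u)>c_1/m$ for some $c_1>0$.

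For fixed large $m$, $\Delta_m$ is a minimum over finitely many complete trees, so $\delta_m$ is continuous near $u$. Hence $\rho+\delta_m(\rho)-u>c_1/m$ for all $\rho<u$ sufficiently close to $u$. For these $\rho$, the term of $u$ in (6) and Prop. 2.i give $\Gamma_m\ge cm^{-3/2}$.

Thus, for each $M$, the interior of $\bigcup_{m\ge M}\{\rho:\Gamma_m>\varepsilon_mm^{-3/2}\}$ has every fraction $u>1$ in its closure. By Baire's theorem, the intersection of these interiors is dense. ∎

### B. Average Over Targets

**Proposition 9.** *For every measurable set $E\subseteq I$,*
$$\lim_{m\to\infty}\int_E(m\ln2)^2\,\Gamma_m\,d\rho=\int_E\frac{C^2V}{2}\,d\rho.\tag{14}$$
*Moreover, $\limsup_m(m\ln2)^2\,\Gamma_m\ge C^2V/2>0$ for almost every $\rho>1$. In particular, the exponent in Prop. 7.iii is exact.*

*Proof.* A bounded interval contains $O(z^2)$ fractions with denominator at most $z$. So the set of $\rho\in I$ with $\sigma_m\le z$ has measure at most $Kz^2/m$. By (13), the set where $S_m>t$ has measure at most $K/t^2$. Hence the functions $S_m$, and with them $n^2\Gamma_m$, are uniformly integrable on $I$. It is therefore enough to prove (14) when $E$ is an interval.

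Define
$$G_m(\rho)=aH\,n\sum_{u>\rho}\Bigl(\rho+\frac{\eta(\rho)}n-u\Bigr)_+J_m(u).$$
By (6),
$$|n^2\Gamma_m-G_m|\le K\Bigl(|n\delta_m-\eta|+\Bigl|\frac{n(a-\Delta_m)}{L_m}-aH\Bigr|\Bigr)S_m.$$
By Props. 2 and 3, the factor in front of $S_m$ is uniformly bounded and tends to zero at every irrational $\rho$. By uniform integrability, we may replace $n^2\Gamma_m$ by $G_m$ in (14).

We exchange sum and integral and substitute $\rho=u-t/n$. This gives
$$\int_EG_m\,d\rho=\sum_u\frac{J_m(u)}{n}\int_0^\infty\Bigl[\mathbf 1_E\,aH\,(\eta-t)_+\Bigr]_{\rho=u-t/n}\,dt.$$
The inner integral is uniformly bounded and vanishes unless $u$ is within $O(1/m)$ of $E$. On compact subsets of the interior of $E$, it converges uniformly to $aH\eta^2/2$, evaluated at $u$.

By Prop. 2.i, the measure with masses $J_m(u)/n$ converges weakly on compact intervals to $-p'(u)\,du$. The limit is thus the integral over $E$ of
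$$\frac{aH}{2}\cdot\frac{(b-a)^2H^2C^2}{a^4}\cdot\frac{q_0q_1a^3}{H^3}=\frac{C^2V}{2}.$$

For the second statement, suppose that $\limsup_mn^2\Gamma_m<C^2V/2-\varepsilon$ on a set $E\subseteq I$ of positive measure, for some $\varepsilon>0$. Then $(n^2\Gamma_m-C^2V/2+\varepsilon)_+$ tends to zero pointwise on $E$. By uniform integrability, its integral over $E$ tends to zero, which contradicts (14). ∎

## VI. Examples

The example of [1] has $q_0=0.615$ and $m=2$. Here $\rho=1.9635$ and $\rho+\delta_2=2.0182$. The only term in (6) comes from $u=2$, with $J_2(2)=1/4$. It gives a loss of $0.00151$ bits, which agrees with the difference $0.039206-0.037695$ of the values reported there.

Since $0.615$ is rational, Prop. 4 shows that the decoder for this target is sub-optimal for every large $m$. For the nearby target $q_0=(\sqrt5-1)/2=0.618\ldots$, we have $\rho=2$ and $b^2<8a$. By Prop. 6.iii, its decoder is optimal for every $m$.

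Table I evaluates the quantities of Prop. 5 numerically for four targets. In the last row, $\kappa$ lies between $D_-$ and $D_+$, so the answer keeps changing with $m$. By Props. 4 and 6, this can happen for only finitely many targets.

**Table I. Input lengths for which the source decoder is an optimal matcher**

| $\rho$ | $q_0$ | $D_-$ | $D_+$ | $\kappa$ | $\Gamma_m=0$ for |
|---|---|---|---|---|---|
| $2$ | 0.61803 | 0.0261 | 0.0550 | 1.2598 | all $m$ |
| $8$ | 0.81165 | 0.1503 | 0.1557 | 0.1583 | all large $m$ |
| $9$ | 0.82430 | 0.1645 | 0.1692 | 0.1375 | finitely many $m$ |
| $570/503$ | 0.52166 | 0.02030454 | 0.02030475 | 0.02030471 | a set of density $\approx0.55$ |

*For a non-uniform binary target and large $m$, the Tunstall decoder is a sub-optimal matcher unless $\rho=r/s$ with $r-s\le70$. For almost every target, however, its loss in I-divergence per bit is only $O(m^{-2}\ln m)$.*
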